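# Asymptotic Limits of Long-Range Prediction for Clusters of Off-Grid Doppler Rays

Claude

*Autonomous unpublished manuscript*

**Abstract.** A channel tap made of $n$ rays, with independent complex Gaussian gains and independent off-grid Doppler shifts, is observed during one frame at total pilot signal-to-noise ratio (SNR) $\rho$. We study the smallest normalized mean squared error (MSE) with which any pilot sequence and any predictor can extrapolate it over $T$ frames. The Doppler distribution is fixed, $n\to\infty$, $\rho=n^{(3\gamma+o(1))n}$, and $T$ grows faster than every power of $n$.

For a uniform cluster and $\gamma<1$, the optimal MSE tends to $\sqrt{1-\gamma^2}$ when $T=e^{o(n)}$, and to an explicit function of $\tau$ when $T=e^{\tau n}$. The predictable power comes from rays near the edges of the cluster, which are resolved although the interior rays are not. For $\gamma>1$, the MSE jumps from $0$ to $1$ at $T=\rho^{(1-1/\gamma)/2+o(1)}$. Linear predictors have MSE at least $1-o(1)$ in all these cases.

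For any compactly supported Doppler density in $L^p$, $p>1$, the same jump occurs when $\gamma>1$. When $0<\gamma<1$, we obtain bounds that coincide apart from countably many exceptional values of $\tau$, or of $\gamma$ if $\tau=0$.

## I. Introduction

Wireless paths arrive in clusters, and the rays of one cluster may be much closer in Doppler than the resolution of a frame. A predictor can treat such a cluster as a band-limited process, or it can try to identify the individual rays. Two questions follow: 1) how many rays does it take before identification stops being useful, and 2) how well and how far can the best predictor see on either side of that point?

Benzine, Bemani, Ksairi and Slock [1] take the first route. They argue that super-resolution is ill-conditioned when many rays share a delay-Doppler grid point. Following the band-limited predictor of [2], they represent each cluster by a basis expansion model (BEM) built on discrete prolate spheroidal sequences (DPSS). Their optimality result compares the resulting predictor with a reduced-rank linear estimator, so it does not say what a nonlinear method could gain. Prediction by estimating sinusoids, and its difficulties in rich scattering, have a long history [3], [4].

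The ill-conditioning itself is well understood in the worst case. For a cluster of $n$ spikes, the noise amplification grows as the power $2n-1$ of the super-resolution factor [5]–[7]. Bayesian location errors for closely spaced sources are studied in [8], and sharp worst-case growth bounds for sparse Fourier sums outside the observation window are proved in [9]. Without noise, about $3n/2$ samples identify $n$ real frequencies with generic complex gains [10], [11]. To our knowledge, these works do not determine the optimal prediction error when a cluster has too many rays to be resolved completely.

The closest mathematical precedent comes from numerical linear algebra. Kuijlaars [14] showed that the eigenvalues found by the Lanczos method are described by the constrained equilibrium problem of Rakhmanov [12] and Dragnev and Saff [13]. We borrow that problem, together with the idea of testing against polynomials that vanish on its saturated region. Two further ingredients are needed here. The gains are complex, so the positivity behind Gaussian quadrature is unavailable and we use their random phases instead. We also need a converse that applies to every estimator.

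### Contributions

All results assume Gaussian gains, a fixed compactly supported Doppler density in $L^p$ with $p>1$, and the limit $n\to\infty$ of Section II.

1. We prove a lower bound on the prediction MSE, at horizons superpolynomial in $n$, that holds for all pilots and all predictors.
2. We prove an upper bound using equispaced pilots and a Bayesian predictor. Below the SNR threshold $n^{(3+o(1))n}$, the two bounds give the limiting MSE in terms of an equilibrium potential, apart from the exceptional parameter values in Theorem 1. Above the threshold, they give the exponent of the prediction horizon.
3. For the uniform cluster of [1], we evaluate the limit below the threshold in closed form, with no exceptional values. A positive fraction of the power is predictable at long range whenever $\gamma>0$. For Clarke's spectrum, no such fraction exists below the threshold.

### Outlines

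Section II gives the model. Section III states the bounds and derives the limits from them. Section IV evaluates the formulas. The longer proofs are in the appendices.

### Notations

Logarithms are natural and $\imath=\sqrt{-1}$. The symbols $H$, $\mathsf h$ and $I$ denote entropy, differential entropy and mutual information. Constants $C$, and those in $O(\cdot)$, depend only on parameters that are fixed as $n\to\infty$. "With high probability" (whp) means with probability tending to one. For a measure $\mu$,
$$U^\mu(z)=\int\log|z-y|\,d\mu(y),\qquad \mathcal J(\mu)=\int U^\mu\,d\mu .$$

## II. System Model: Clusters of Off-Grid Rays

With time $t$ measured in frames, the tap is
$$h(t)=\frac1{\sqrt n}\sum_{i=1}^n\alpha_i e^{\imath\omega x_it}.\tag{1}$$

**Assumption 1.** The variables $\alpha_i\sim\mathcal{CN}(0,1)$ and $x_i\sim\nu$ are mutually independent. The constant $\omega>0$ and the law $\nu$ are fixed and known. The law $\nu$ is supported in $[-1,1]$ and has a density $f\in L^p$ for some $p>1$.

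Taking $\omega=\pi$ and $\nu$ uniform gives the baseband component of one active grid point in the off-grid model of [1], where $n$ is called $N_{\rm D}$. Taking $\nu$ uniform on a union of intervals gives several active grid points, with multinomial cluster sizes.

The receiver observes
$$r_j=s_j\,h(-j/N)+z_j,\qquad j=0,\dots,N-1,\tag{2}$$
where the $z_j$ are independent $\mathcal{CN}(0,1)$ noise samples and the known pilots satisfy $\sum_j|s_j|^2\le\rho$.

**Definition 1 (Optimal prediction error).** For $T\ge1$,
$$\mathcal E(T)=\inf\ \frac1T\int_0^T\mathbb E\,|h(t)-\hat h(t)|^2\,dt,$$
where the infimum is over all such pilot sequences and all measurable predictors $\hat h$ based on $\mathbf r=(r_j)_j$.

The zero predictor shows that $\mathcal E(T)\le1$.

**Assumption 2.** As $n\to\infty$, we have $N/n\to\infty$ and
$$\frac{\log\rho}{3n\log n}\to\gamma\in[0,\infty).$$

**Remark 1 (Waveforms).** In a channel with several independent taps, revealing the other taps and all transmitted symbols reduces the observation to (2). Our lower bounds therefore apply to single-carrier, OFDM, OTFS and AFDM transmission alike, with $\rho$ bounding the total frame SNR of the tap.

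## III. Optimal Long-Range Prediction

### A. Background: constrained equilibrium measures

For $0<a\le1$, let $\mu_a$ maximize $\mathcal J(\mu)$ over probability measures satisfying $a\mu\le\nu$. Thus $\mu_1=\nu$. For $a<1$, the maximizer is unique. Among the feasible measures, it is characterized by the existence of a constant $u_a$ such that [12]–[14]
$$U^{\mu_a}\ge u_a\ \text{ on }\mathbb R,\qquad U^{\mu_a}=u_a\ \text{ on }\operatorname{supp}(\nu-a\mu_a).\tag{3}$$
These results require $U^\nu$ to be continuous, which follows from (7) below.

**Definition 2 (Resolution exponent).** For $0<a<1$,
$$\Psi_a(x)=\tfrac{3a}2\,\big(U^{\mu_a}(x)-u_a\big)\ \ge0 .$$

The proofs show that, for $0<\gamma<1$, a typical ray at $x$ can be located to within $e^{-n\Psi_\gamma(x)+o(n)}$ and no better.

**Lemma 1.** The map $a\mapsto\Psi_a$ is continuous from $(0,1)$ to $C[-1,1]$.

*Proof.* See Appendix A. ∎

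### B. Bounds on the prediction error

**Proposition 1 (Converse).** Under Assumptions 1 and 2, fix $0<\beta<a<1$ and put $\delta_n=\min\{1,\,n^{3\beta n/2}\rho^{-1/2}\}$. Let $B\subset[-1,1]$ be a fixed nonempty Borel set such that
$$\inf_{x\in B}\ \frac{\log(T\delta_n)-n\Psi_a(x)}{\log n}\to\infty.\tag{4}$$
Then $\liminf\mathcal E(T)\ge\nu(B)$.

*Proof.* See Appendix B. ∎

**Proposition 2 (Achievability).** Under Assumptions 1 and 2, fix $0<a\le1$ and $a<\beta<\min\{\gamma,4/3\}$, and put $\eta_n=n^{3\beta n/2}\rho^{-1/2}$. Let $S\subset[-1,1]$ be a fixed finite union of closed intervals. Suppose that, for some $\epsilon>0$ and all large $n$,
$$T\eta_n\le e^{-\epsilon n}\quad\text{and, if }a<1,\quad \max_{x\in S}\,Te^{-n\Psi_a(x)}\le e^{-\epsilon n}.\tag{5}$$
Then $\limsup\mathcal E(T)\le1-\nu(S)$.

*Proof.* See Appendix C. ∎

### C. The limiting error

**Theorem 1 (Below the threshold).** Under Assumptions 1 and 2, let $0<\gamma<1$, $\log T/\log n\to\infty$ and $(\log T)/n\to\tau\in[0,\infty]$.

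(a) If $\tau>0$, then
$$\nu\{\Psi_\gamma<\tau\}\le\liminf\mathcal E(T)\le\limsup\mathcal E(T)\le\nu\{\Psi_\gamma\le\tau\}.$$
For each $\gamma$, the outer terms agree for all but countably many $\tau$.

(b) If $\tau=0$, then
$$\limsup_{a\downarrow\gamma}\nu\{\Psi_a=0\}\le\liminf\mathcal E(T)\le\limsup\mathcal E(T)\le\nu\{\Psi_\gamma=0\}.$$
The outer terms agree for all but countably many $\gamma$.

The upper bounds hold without the condition $\log T/\log n\to\infty$.

*Proof.* Let $S$ be a finite union of closed intervals inside the relatively open set $\{\Psi_\gamma>\tau\}$. By Lemma 1, $\min_S\Psi_a>\tau$ for some $a<\gamma$. For $\beta\in(a,\gamma)$, the sequence $\eta_n$ decays faster than any exponential, so Proposition 2 applies. Exhausting $\{\Psi_\gamma>\tau\}$ by such sets gives the upper bounds.

For the lower bounds take $\gamma<\beta<a<1$, so that $\delta_n=1$ eventually. If $\tau>0$, apply Proposition 1 with $B=\{\Psi_a\le\tau'\}$, where $0<\tau'<\tau$. Then let $a\downarrow\gamma$ and $\tau'\uparrow\tau$. If $\tau=0$, use $B=\{\Psi_a=0\}$.

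In (a), only countably many level sets of $\Psi_\gamma$ can have positive measure. In (b), write $g(a)=\nu\{\Psi_a=0\}$. At an exceptional $\gamma$, there are a rational $q<g(\gamma)$ and an interval $(\gamma,\gamma')$ on which $g<q$. Intervals with the same $q$ are disjoint, so there are countably many. ∎

**Theorem 2 (Above the threshold).** Under Assumptions 1 and 2, let $\gamma>1$ and $\log T/\log\rho\to\lambda\in[0,\infty]$. Then
$$\mathcal E(T)\to\begin{cases}0,&\lambda<\frac12(1-1/\gamma),\\[2pt] 1,&\lambda>\frac12(1-1/\gamma).\end{cases}$$

*Proof.* We have $n^{3\beta n/2}\rho^{-1/2}=\rho^{-(1-\beta/\gamma)/2+o(1)}$. In the first case, use Proposition 2 with $a=1$, $S=[-1,1]$ and $\beta$ slightly above $1$. In the second, use Proposition 1 with $B=[-1,1]$ and $\beta$ slightly below $1$, noting that $n\Psi_a=O(n)=o(\log\rho)$. ∎

### D. Application to uniform clusters and to Clarke's spectrum

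**Corollary 1 (Quarter-circle law).** Under Assumptions 1 and 2, let $\nu$ be uniform on $[-1,1]$ and $0\le\gamma<1$. Let $\log T/\log n\to\infty$ and $(\log T)/n\to\tau\in[0,\infty]$. Then
$$\mathcal E(T)\to\max\{x\in[0,1]:\Psi_\gamma(x)\le\tau\},$$
where, with the convention $\Psi_0=0$,
$$\Psi_\gamma(x)=\frac32\int_0^\gamma\operatorname{arcosh}\,\max\Big\{1,\frac{|x|}{\sqrt{1-s^2}}\Big\}\,ds.\tag{6}$$
In particular, the limit is $\sqrt{1-\gamma^2}$ when $\tau=0$. It equals $1$ exactly when
$$\tau\ge\tau_{\max}=\tfrac34\big[(1+\gamma)\log(1+\gamma)+(1-\gamma)\log(1-\gamma)\big].$$

*Proof.* The measure $\mu_a$ was found in [12]. We verify it in the integral form of [16]. Let $\sigma_s$ be the arcsine law on $[-r_s,r_s]$, where $r_s=\sqrt{1-s^2}$. The measure $\int_0^a\sigma_s\,ds$ has mass $a$ and density
$$\frac1\pi\arcsin\min\Big\{1,\frac a{\sqrt{1-x^2}}\Big\}\le\frac12,$$
with equality exactly when $|x|\ge r_a$. On the real line,
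$$U^{\sigma_s}(x)=\log(r_s/2)+\operatorname{arcosh}\max\{1,|x|/r_s\}.$$
Hence $a^{-1}\int_0^a\sigma_s\,ds$ satisfies (3), and (6) follows.

The function $\Psi_a$ vanishes on $[-r_a,r_a]$ and is strictly increasing in $|x|$ outside that interval. The bounds of Theorem 1 therefore coincide. The value $\tau_{\max}=\Psi_\gamma(1)$ follows from $\operatorname{arcosh}(1/r_s)=\operatorname{artanh}s$. For $\gamma=0$, apply Proposition 1 with $B=[-r_a,r_a]$ and let $a\downarrow0$. ∎

**Corollary 2 (Three regimes of the horizon).** Under Assumptions 1 and 2, let $\nu$ be uniform. Fix a target MSE $\varepsilon\in(0,1)$, and let $T_\varepsilon=\sup\{T\ge1:\mathcal E(T)\le\varepsilon\}$, with $\sup\emptyset=1$. Then
$$T_\varepsilon=\begin{cases}n^{O(1)},&\gamma<\sqrt{1-\varepsilon^2},\\ e^{(\Psi_\gamma(\varepsilon)+o(1))n},&\sqrt{1-\varepsilon^2}<\gamma<1,\\ \rho^{(1-1/\gamma)/2+o(1)},&\gamma>1.\end{cases}$$

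*Proof.* The preceding results also hold along subsequences of $n$. If the first line failed, a subsequence would have $\log T/\log n\to\infty$ and $\mathcal E(T)\le\varepsilon<\sqrt{1-\gamma^2}$. Passing to a further subsequence on which $(\log T)/n$ converges in $[0,\infty]$ contradicts Corollary 1. The same argument gives the upper bounds in the other two lines, from Corollary 1 and Theorem 2 respectively. The lower bounds follow directly from those results. ∎

**Corollary 3 (Clarke's spectrum).** Under Assumptions 1 and 2, let $f(x)=1/(\pi\sqrt{1-x^2})$. If $\gamma<1$ and $\log T/\log n\to\infty$, then $\mathcal E(T)\to1$.

*Proof.* This density lies in $L^p$ for $p<2$, and $U^\nu$ is constant on $[-1,1]$ and larger outside. By (3), $\mu_a=\nu$ and $\Psi_a=0$ on $[-1,1]$. Apply Proposition 1 with $B=[-1,1]$ and $\beta>\gamma$. ∎

### E. Comparison with linear prediction

**Theorem 3.** Under Assumptions 1 and 2, let $T/n\to\infty$. For any pilots, every predictor that is linear in $\mathbf r$, with coefficients that do not depend on the rays, has time-averaged MSE at least $1-o(1)$.

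*Proof.* This is a standard dimension count, given in Appendix D. ∎

**Remark 2 (BEM versus super-resolution).** Theorem 3 covers DPSS extrapolation with a fixed Doppler support. For a uniform cluster with $\gamma=0$, Corollary 1 shows that nonlinear methods gain nothing at superpolynomial horizons, which supports the modeling choice of [1]. For $0<\gamma<1$, the cluster as a whole is unresolvable. Nevertheless, a fraction $1-\sqrt{1-\gamma^2}$ of its power can be predicted at horizons where linear methods predict none of it.

## IV. Numerical Values

The table evaluates Corollary 1. Its entries are limits and were not obtained by simulation.

| $\gamma$ | 0.25 | 0.50 | 0.75 | 0.90 | $\uparrow1$ |
|---|---|---|---|---|---|
| MSE at $\tau=0$ | 0.968 | 0.866 | 0.661 | 0.436 | 0 |
| $\tau_{\max}$ | 0.047 | 0.196 | 0.475 | 0.742 | 1.040 |

The threshold $\gamma=1$ corresponds to $n\sim\log\rho/(3\log\log\rho)$ rays. Its leading term in decibels is $30\,n\log_{10}n$, which is about 43 dB for $n=3$, 105 dB for $n=5$ and 781 dB for $n=20$. Lower-order terms are omitted, so these figures only indicate the scale.

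## V. Conclusions

For a fixed Doppler density and many Gaussian rays, long-range predictability is governed by the ratio $\log\rho/(3n\log n)$. Above one, the whole tap can be predicted over a horizon polynomial in the SNR. Below one, the predictable power is described by a constrained equilibrium problem, which gives a quarter-circle law for uniform clusters.

Three questions remain open. We have not determined the limit at $\gamma=1$, or at horizons polynomial in $n$. Our predictor samples from a posterior distribution, and we do not claim that this can be done efficiently.

## Appendix A: Proof of Lemma 1 and Two Auxiliary Lemmas

We may assume $p\le2$. Let $p'$ be the conjugate exponent. For probability measures $\mu\le C\nu$, Hölder's inequality gives
$$|U^\mu(z)-U^\mu(z')|\le C|z-z'|^{1/p'},\qquad \nu([x,x+u])\le Cu^{1/p'}.\tag{7}$$
The first bound holds for complex $z,z'$ and uses $\int_{\mathbb R}\log^{p'}(1+u/|y|)\,dy=Cu$.

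Fix an integer $\kappa\ge3p'$ and put $\ell=n^{-\kappa}$. By (7), $nU^\mu$ varies by $O(1)$ over distances of order $\ell$. Also, whp the $x_i$ are pairwise more than $2\ell$ apart.

*Proof of Lemma 1.* The probability measures $\mu\le C\nu$ form a weakly compact set. By (7), weak convergence in this set implies uniform convergence of the potentials on $[-1,1]$, and hence convergence of $\mathcal J$.

If $\mu$ is feasible for $a<1$, then $(1-s)\mu+s\nu$ is feasible for a nearby $a'$, with $s=O(|a'-a|)$. Every limit point of $\mu_{a'}$ as $a'\to a$ is therefore a maximizer for $a$, and so equals $\mu_a$. Finally, $u_a=\min_{[-1,1]}U^{\mu_a}$. ∎

The next lemma uses the classical construction of weighted Fekete points [15].

**Lemma 2.** Let $\mu\le C\nu$ be a probability measure, $U=U^\mu$, and $1\le d\le2n$. The real polynomials of degree less than $d$ have a basis $\mathbf b=(b_1,\dots,b_d)$ with the following properties.

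(i) On $[-1,1]$, $|b_j|\le e^{dU}$ and $|b_j'|\le n^Ce^{dU}$.

(ii) Let the $y_i$ be independent with law $\mu$, and let fixed multiplicities $m_i\in\{1,2\}$ sum to $d$. Let $\mathbf M$ have the columns $\mathbf b(y_i)$, together with $\mathbf b'(y_i)$ whenever $m_i=2$. Then
$$\mathbb E\log|\det\mathbf M|\ge d^2\mathcal J(\mu)-Cn\log n .$$

*Proof.* Choose $v_1,\dots,v_d\in[-1,1]$ to maximize
$$V=\prod_{i<j}|v_i-v_j|\,\prod_ie^{-dU(v_i)}.$$
Let $b_j$ be $e^{dU(v_j)}$ times the Lagrange polynomial of $v_j$. Replacing $v_j$ by $x$ multiplies $V$ by $|b_j(x)|e^{-dU(x)}$, so this factor is at most one. Markov's polynomial inequality on an interval of length $\ell$ then bounds $b_j'$. This proves (i).

Let $\sigma$ be the sum of the uniform probability measures on the circles of radius $\ell$ around the $v_i$. The signed measure $\sigma-d\cdot\mu$ has total mass zero, so its energy $\mathcal J$ is nonpositive [15, Lemma I.1.8]. That is,
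$$\mathcal J(\sigma)-2d\int U\,d\sigma+d^2\mathcal J(\mu)\le0 .$$
Subharmonicity gives $\mathcal J(\sigma)\ge2\sum_{i<j}\log|v_i-v_j|+d\log\ell$, and (7) gives $\int U\,d\sigma=\sum_iU(v_i)+O(1)$. Consequently,
$$\log V\le-\tfrac12d^2\mathcal J(\mu)+Cn\log n .$$

Evaluating the basis at the $v_i$ shows that its determinant relative to the monomials has modulus $1/V$. The confluent Vandermonde formula gives
$$|\det\mathbf M|=V^{-1}\prod_{i<j}|y_i-y_j|^{m_im_j}.$$
The logarithm of the last product has mean $\frac12(d^2-\sum_im_i^2)\mathcal J(\mu)$, which proves (ii). ∎

**Lemma 3.** Let $F:\mathbb C^{2k}\to\mathbb R$ be real-linear in each argument, and let the $\alpha_i$ be independent $\mathcal{CN}(0,1)$ variables. Let $\boldsymbol\alpha^\circ$ consist of $k$ entries $1$ followed by $k$ entries $\imath$. Then
$$\mathbb E\log|F(\boldsymbol\alpha)|\ge\log|F(\boldsymbol\alpha^\circ)|-Ck.$$

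*Proof.* If $g$ is real-linear, then $g(\alpha_i)$ is a centered Gaussian variable of variance $(g(1)^2+g(\imath)^2)/2$. Thus $\mathbb E\log|g(\alpha_i)|\ge\log\max\{|g(1)|,|g(\imath)|\}-C$. Apply this to one argument at a time. ∎

**Posterior copies.** Write $\theta=(x_i,\alpha_i)_{i\le n}$. Both main proofs use the standard device of drawing $\tilde\theta$ from the law of $\theta$ given $\mathbf r$, conditionally independently of $\theta$. The triples $(\theta,\tilde\theta,\mathbf r)$ and $(\tilde\theta,\theta,\mathbf r)$ then have the same law. A tilde denotes a quantity computed from $\tilde\theta$.

## Appendix B: Proof of Proposition 1

The idea is to reveal every ray to roughly the accuracy claimed to be optimal. We then show that the observation adds only $O(\log n)$ nats about a typical ray outside a certain core.

Fix any pilots; the estimates below are uniform in this choice. Write $\mu=\mu_a$, $U=U^\mu$ and $\mathcal J=\mathcal J(\mu)$. Choose $\beta<\beta_1<\beta_2<a$, and put $k=\lfloor\beta_1n/2\rfloor$ and $D=3k$.

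**Step 1: Marks and side information.** Mark ray $i$ independently with probability $\beta_2\frac{d\mu}{d\nu}(x_i)$, which is at most $\beta_2/a<1$. Whp at least $2k$ rays are marked. Until the last paragraph of Step 4, condition on such a set of marked indices.

The rays remain independent. Marked rays have position law $\mu$. Unmarked rays have position law $\nu_0=(\nu-\beta_2\mu)/(1-\beta_2)$, whose density we call $f_0$. Call the first $2k$ marked rays the *core*, and split $\theta$ into $\theta_{\rm core}$ and $\theta_{\rm out}$.

Divide $[-1,1]$ into intervals of length $\ell$. Divide the interval centered at $y$ into $\lceil\delta_n^{-1}e^{D(U(y)-u_a)}\rceil$ equal cells. The length $\delta(x)$ of the cell containing $x$ satisfies $\delta(x)\le\delta_n$ and
$$\log\delta(x)=\log\delta_n-D\big(U(x)-u_a\big)+O(\log n).\tag{8}$$
Let $G_i$ record the cell of $x_i$ and the square containing $\alpha_i$ in a grid of side $\delta(x_i)$. Put $G=(G_i)_i$.

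With the basis of Lemma 2 for $d=D$, define
$$\mathbf A=\sum_{i=1}^n\alpha_i\mathbf b(x_i)\in\mathbb C^D .$$
Knowing $\mathbf A$ is equivalent to knowing the moments $\sum_i\alpha_ix_i^j$ for $0\le j<D$.

**Step 2: The moments say little about rays outside the core.** Move every parameter to the center of its cell or square. By Lemma 2(i) and (8), this changes each entry of $\mathbf A$ by at most $n^C\delta_ne^{Du_a}\sum_i(1+|\alpha_i|)$. The Gaussian maximum-entropy bound gives
$$\mathsf h(\mathbf A\mid G)\le2D\log\delta_n+2D^2u_a+Cn\log n.\tag{9}$$

Let $\Phi(\theta_{\rm core})$ be the contribution of the core to $\mathbf A$. This map sends $6k$ real parameters to $2D=6k$ real coordinates. We claim that it almost surely determines the core up to permutation.

Suppose another $2k$-ray configuration has the same image, and let $P$ be the real monic polynomial whose roots are its positions. Then
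$$\sum_{i\in{\rm core}}\alpha_ix_i^j\,P(x_i)=0,\qquad0\le j<k .$$
These are $2k$ real linear equations in the real numbers $P(x_i)$. Their determinant is multilinear in the gains, and at $\boldsymbol\alpha^\circ$ it is a product of two nonzero Vandermonde determinants. It is therefore almost surely nonzero. Hence $P(x_i)=0$ for every core ray, so the positions agree. The gains then agree by linear independence, proving the claim.

The real Jacobian matrix $\Phi'$ has columns $\mathbf b(x_i)$, $\imath\mathbf b(x_i)$ and $\alpha_i\mathbf b'(x_i)$. At $\boldsymbol\alpha^\circ$ it splits into two blocks of the type in Lemma 2(ii). Lemmas 2 and 3 give
$$\mathbb E\log|\det\Phi'|\ge2D^2\mathcal J-Cn\log n .$$
Since $\mu$ has an $L^p$ density, $\mathsf h(\theta_{\rm core})\ge-Cn$. Ordering the core costs $\log(2k)!$ nats, and the change-of-variables formula then yields
$$\mathsf h\big(\Phi(\theta_{\rm core})\big)\ge2D^2\mathcal J-Cn\log n .$$

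Each core ray has $H(G_i)\le3\,\mathbb E\log(1/\delta(x_i))+C$ and $\mathbb E\,U(x_i)=\mathcal J$. By (8),
$$H(G_{\rm core})\le-2D\log\delta_n+2D^2(\mathcal J-u_a)+Cn\log n .$$
It follows that
$$\begin{aligned}\mathsf h(\mathbf A\mid G,\theta_{\rm out})&\ge\mathsf h\big(\Phi(\theta_{\rm core})\big)-H(G_{\rm core})\\&\ge2D\log\delta_n+2D^2u_a-Cn\log n .\end{aligned}$$
The leading terms are those of (9). Subtracting gives
$$I(\theta_{\rm out};\mathbf A\mid G)\le Cn\log n.\tag{10}$$

**Step 3: The observation adds little to the moments.** Expand $e^{\imath\omega xt}$ in $x$ up to degree $D-1$. The resulting part of $h(t)$ is a function of $\mathbf A$. For $|x|,|t|\le1$, the remainder and its $x$-derivative are bounded by $\omega^D/(D-1)!\le n^{-D}e^{O(n)}$.

Evaluate the remaining part of $h$ at the centers specified by $G$. This gives a function $h^*$ of $(\mathbf A,G)$ with
$$\mathbb E|h(t)-h^*(t)|^2\le\delta_n^2\,n^{-2D}e^{O(n)},\qquad|t|\le1 .$$
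The formula for the relative entropy of two Gaussian laws now gives
$$I(\theta;\mathbf r\mid\mathbf A,G)\le\rho\,\delta_n^2\,n^{-2D}e^{O(n)}\le n^{3\beta n-2D}e^{O(n)}\to0 .$$
The rays are independent given $G$. Combining this with (10), we obtain
$$\sum_{i\ {\rm unmarked}}I(x_i;\mathbf r\mid G)\le I(\theta_{\rm out};\mathbf r\mid G)\le Cn\log n.\tag{11}$$

**Step 4: Few rays in $B$ are located.** Call ray $i$ *located* if $\min_j|x_i-\tilde x_j|\le n^2/T$. We have $D(U-u_a)\le n\Psi_a$. Hence (4) and (8) give $n^2/T\le n^{-L}\delta(x)$ on $B$, for some $L=L_n\to\infty$.

For an unmarked ray, let $E_i$ be the event that all of the following hold:

- $x_i\in B$ and ray $i$ is located;
- $f_0(x_i)\le n$;
- the cell of $x_i$ has $\nu_0$-mass at least $\delta(x_i)/n$.

The last two conditions fail with probability $o(1)$. If $x_i$ and $\tilde\theta$ were independent given $G$, the probability of $E_i$ would be at most $2n^{3-L}$. Data processing for relative entropy therefore gives
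$$\mathbb P(E_i)\le\frac{I(x_i;\mathbf r\mid G)+\log2}{(L-4)\log n}.$$
By (11), the expected number of unmarked located rays in $B$ is $o(n)$.

Now average over the marks. Given $(\theta,\tilde\theta)$, each ray is unmarked with probability at least $1-\beta_2/a>0$. Thus the expected number of all located rays in $B$ is also $o(n)$.

**Step 5: Prediction.** The conditional mean is the optimal predictor, and its MSE at time $t$ is $1-\mathbb E[h(t)\overline{\tilde h(t)}]$. Put
$$Z=\frac1T\int_0^Th(t)\overline{\tilde h(t)}\,dt .$$
Then
$$|Z|\le\frac1n\sum_{i,j}|\alpha_i||\tilde\alpha_j|\min\Big\{1,\frac2{\omega T|x_i-\tilde x_j|}\Big\}.$$
Pairs farther apart than $n^2/T$ contribute $O(1/n)$ in expectation.

Whp both configurations are $2\ell$-separated. The remaining pairs then form a partial matching, because $n^2/T<\ell$ for large $n$. The exceptional event contributes $o(1)$, since $h(t)\sim\mathcal{CN}(0,1)$ implies $\mathbb E|Z|^2\le2$.

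Use $2|\alpha_i||\tilde\alpha_j|\le|\alpha_i|^2+|\tilde\alpha_j|^2$ and the symmetry of the two configurations to get
$$\mathbb E|Z|\le\frac1n\sum_i\mathbb E\big[|\alpha_i|^2\,\mathbf 1\{i\text{ is located}\}\big]+o(1).$$
Rays in $B$ contribute $o(1)$, by Step 4 and the Cauchy–Schwarz inequality. Rays outside $B$ contribute at most $1-\nu(B)$. Hence the time-averaged MSE is at least $\nu(B)-o(1)$. ∎

## Appendix C: Proof of Proposition 2

We show that $\theta$ and $\tilde\theta$ nearly coincide on $S$, and then extrapolate that part of $\tilde\theta$.

Write $\mu=\mu_a$ and $U=U^\mu$. Choose $a<a_1<a_2<\beta$, and put $k=\lceil a_2n/2\rceil$ and $D=3k$. For large $n$ we have $D\le2n$, and every quantity of the form $e^{O(n)}n^D\rho^{-1/2}$ is at most $\eta_n$. Since $\beta<\gamma$, the sequence $\eta_n$ decays faster than any exponential.

Whp, in both configurations, all gains have modulus at most $\log n$, the positions are $2\ell$-separated, and no position is within $\ell$ of an endpoint of $S$. We work on this event and on the high-probability events introduced below. All $o(n)$ terms are uniform over the rays.

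**Step 1: The two configurations have nearly the same moments.** Let $K=\lceil(2\gamma+2)n\rceil$ and $\Delta=\lfloor N/K\rfloor/N$, so that $1/(2K)\le\Delta\le1/K$. Place pilots of energy $\rho/K$ at the times $-j\Delta$, $0\le j<K$.

For a function $R$, write
$$\Lambda(R)=\sum_i\alpha_iR(x_i)-\sum_i\tilde\alpha_iR(\tilde x_i),$$
and let $\zeta(x)=e^{-\imath\omega\Delta x}$. The residual of $\mathbf r$ under either configuration has the law of the noise. Hence, whp, $|\Lambda(\zeta^j)|\le n^2\rho^{-1/2}$ for $0\le j<K$.

Let $R$ be a polynomial of degree at most $D$, bounded by one on $[-1,1]$. Then $|R(z)|\le(1+2|z|)^D$ on $\mathbb C$. Substituting $x=\imath\log\zeta/(\omega\Delta)$ gives an analytic function of $\zeta$, bounded by $(CK)^D$ on $|\zeta-1|\le1/2$. Its coefficient of $(\zeta-1)^j$ therefore has modulus at most $2^j(CK)^D$.

For $j<K$, use $|\Lambda((\zeta-1)^j)|\le2^jn^2\rho^{-1/2}$. For $j\ge K$, use $|\zeta-1|\le\omega/K$ on $[-1,1]$. Summing gives
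$$|\Lambda(R)|\le e^{O(n)}n^D\big(\rho^{-1/2}+n^{-K}\big).$$
Since $n^{-K}\le\rho^{-1/2}$ eventually, every complex polynomial of degree at most $D$ satisfies
$$|\Lambda(R)|\le e^{O(n)}n^D\rho^{-1/2}\max_{[-1,1]}|R|.\tag{12}$$

**Step 2: A real polynomial that vanishes on selected rays.** In each configuration, select a ray at $x$ independently with probability $a\frac{d\mu}{d\nu}(x)$. Whp at most $a_1n$ rays are selected in each. Given the selected indices, their positions are independent with law $\mu$.

If $a=1$, all rays are selected. If $a<1$, then (3) shows that every unselected ray has $U=u_a$. By (5), $\Psi_a>0$ on $S$, so all rays in $S$ are selected.

Let $P$ be the monic polynomial whose roots are the selected $x_i$. Let $d(x)$ be the distance from $x$ to the nearest root. Whp, uniformly on $[-1,1]$,
$$|P(x)|=d(x)\,e^{anU(x)+o(n)}.\tag{13}$$
To see this, consider $\sum_{i\ {\rm selected}}\log\max\{|x-x_i|,\ell\}$. It is a sum of $n$ independent terms of size $O(\log n)$, with total mean $anU(x)+O(1)$. Hoeffding's inequality on a grid of mesh $\ell/n$ bounds its deviation by $O(n^{2/3})$ uniformly in $x$. By separation, the truncation affects at most the nearest root, and (13) follows. The same estimate holds for $\tilde P$ and $\tilde d$.

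**Step 3: A complex polynomial of half the degree that isolates one ray.** We claim that whp, for all but at most $n^{1/5}$ selected rays $i$, there is a complex polynomial $q_i$ of degree less than $k$ such that
$$\begin{gathered}|q_i|\le ne^{kU}\ \text{on }[-1,1],\qquad \operatorname{Re}\big(\alpha_iq_i(x_i)\big)\ge e^{kU(x_i)-n^{0.9}},\\ \operatorname{Re}\big(\alpha_jq_i(x_j)\big)=0\quad\text{for all selected }j\ne i .\end{gathered}\tag{14}$$

Take the basis of Lemma 2 for $d=k$. For $2k$ independent rays with position law $\mu$, put
$$\mathbf w_j=e^{-kU(x_j)}\alpha_j\mathbf b(x_j)\in\mathbb C^k\cong\mathbb R^{2k}.$$
Let $\xi_j$ be the distance from $\mathbf w_j$ to the real span of its predecessors. At $\boldsymbol\alpha^\circ$, the real determinant of these vectors splits into two blocks. Lemmas 2 and 3 give
$$\sum_{j=1}^{2k}\mathbb E\log\xi_j=\mathbb E\log|\det(\mathbf w_1,\dots,\mathbf w_{2k})|\ge-Cn\log n,$$
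because the weights cancel the term $2k^2\mathcal J(\mu)$.

The sequence $\mathbb E\log\xi_j$ is nonincreasing by exchangeability, and $\mathbb E\log^+\xi_j\le C\log n$ by Lemma 2(i). If $m\le a_1n$, at least $(a_2-a_1)n$ terms of the sum have index at least $m$. Hence $\mathbb E\log\xi_m\ge-C\log n$, and Markov's inequality gives
$$\mathbb P\big(\xi_m<e^{-n^{0.9}}\big)\le Cn^{-0.9}\log n .$$

When $m$ rays are selected, the distance from each $\mathbf w_i$ to the span of the others has the law of $\xi_m$. Whp this distance is below $e^{-n^{0.9}}$ for at most $n^{1/5}$ rays, which we call *exceptional*.

For any other selected ray, choose a unit vector $\mathbf v\in\mathbb C^k$ such that $\operatorname{Re}(\mathbf v^{\mathsf T}\mathbf w_j)=0$ for $j\ne i$ and $\operatorname{Re}(\mathbf v^{\mathsf T}\mathbf w_i)$ equals that distance. Then $q_i=\mathbf v^{\mathsf T}\mathbf b$ satisfies (14). The same statement holds for the posterior copy.

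**Step 4: Doppler shifts.** Let $i$ be selected and not exceptional. Apply (12) to $R=\tilde Pq_i$, which has degree at most $D$ and supremum norm at most $e^{O(n)}$. Take real parts.

The selected rays of the copy contribute zero. Because $\tilde P$ is real, so do the selected true rays other than $i$. Each unselected ray contributes at most $e^{(an+k)u_a+o(n)}$ in modulus. Ray $i$ contributes at least $\tilde d(x_i)\,e^{(an+k)U(x_i)-o(n)}$ in modulus. Since $an+k\ge3an/2$, we obtain
$$\tilde d(x_i)\le e^{-n\Psi_a(x_i)+o(n)}+\eta_n.\tag{15}$$
The first term is absent if $a=1$. The same bound holds with the two configurations exchanged.

By (5), every nonexceptional ray in $S$ therefore has a partner in the other configuration within distance $e^{-\epsilon n/2}/T$. This partner is unique and lies in $S$.

**Step 5: Gains.** Let $x_i\in S$ be nonexceptional, with partner $\tilde x_j$. By (13) and the exchanged form of (15), every nonexceptional selected position $y$ of the copy satisfies
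$$|P(y)|\le E_n:=e^{anu_a+o(n)}+e^{O(n)}\eta_n .$$
Again the first term is absent if $a=1$. The same bound holds at the unselected positions of both configurations. Define
$$R(x)=\frac{P(x)}{x-x_i}\prod_{l}(x-\tilde x_l),$$
where $l\neq j$ runs over the exceptional rays of the copy. This polynomial has degree at most $D$ and supremum norm at most $e^{O(n)}$.

The last product has at most $n^{1/5}$ factors, and every root of $R$ is at least $\ell$ away from $x_i$. Together with (13), these facts give
$$|R(x_i)|=e^{anU(x_i)+o(n)},\qquad \frac{R(\tilde x_j)}{R(x_i)}=1+O\big(n^Ce^{-\epsilon n/2}\big).$$
At every other ray of either configuration, $|R|\le e^{o(n)}E_n$. The ratio $E_n/|R(x_i)|$ is exponentially small, because $\eta_n$ decays superexponentially and, if $a<1$, $\Psi_a\ge\epsilon$ on $S$. Dividing (12) by $|R(x_i)|$ shows that
$$|\alpha_i-\tilde\alpha_j|\le e^{-\epsilon'n}$$
for a fixed $\epsilon'>0$.

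**Step 6: Prediction.** Let $h_S$ be the part of (1) with $x_i\in S$, and predict $h$ by $\tilde h_S$. By Steps 4 and 5, the matched pairs contribute an exponentially small amount to $\sup_{0\le t\le T}|h_S(t)-\tilde h_S(t)|$. The remaining $O(n^{1/5})$ rays in $S$ contribute $O(n^{-3/10}\log n)$.

This supremum therefore tends to zero in probability. Both $h_S(t)$ and $\tilde h_S(t)$ have fourth absolute moment at most $2$. Hence $\mathbb E|h_S(t)-\tilde h_S(t)|^2\to0$ uniformly on $[0,T]$.

Finally, $\mathbb E|h(t)-h_S(t)|^2=1-\nu(S)$. The conditional mean does at least as well as the randomized predictor $\tilde h_S$, which completes the proof. ∎

## Appendix D: Proof of Theorem 3

Let $D=\lceil(2\gamma+1)n\rceil$, and let $\phi_0,\dots,\phi_{D-1}$ be the orthonormal polynomials of $\nu$. Give the linear predictor the orthonormal random variables $M_j=n^{-1/2}\sum_i\alpha_i\phi_j(x_i)$.

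Subtracting from $\mathbf r$ its linear projection on these variables leaves $\mathbf z+\mathbf w$, where $\mathbf w$ is independent of the noise $\mathbf z$. Taylor's theorem gives
$$\mathbb E\|\mathbf w\|^2\le\rho\,(\omega^D/D!)^2\to0 .$$
The covariance of $\mathbf z+\mathbf w$ is at least the identity, so this residual linearly explains at most $\mathbb E\|\mathbf w\|^2$ of the power of $h(t)$.

The variables $M_j$ explain the power $\sum_{j<D}|\int e^{\imath\omega xt}\phi_j\,d\nu|^2$. For $b>0$, split each integral into the parts where $f\le b$ and $f>b$. Apply Plancherel's theorem to the first part and Bessel's inequality to the second. The average explained power on $[0,T]$ is then at most
$$\frac{4\pi bD}{\omega T}+2\nu\{f>b\}+o(1).$$
Let $n\to\infty$ and then $b\to\infty$. ∎
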